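# Long-Step Path-Following for Partial Positive Semidefinite Matrices and for General Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda et al. [10] and Burer [6] solve sparse semidefinite programs by primal-dual methods that store the primal variable only on a chordal pattern. They left open whether the completion method is polynomial as a path-following method, and whether partial matrices admit a wider neighborhood with a better iteration bound. We show that the completion method is polynomial with short steps but can stall in wide neighborhoods. The remedy is to complete only the excess of the primal iterate over a multiple of the inverse dual slack.

This idea needs no matrix structure. For every proper convex cone with a $\nu$-logarithmically homogeneous self-concordant barrier, it gives a long-step method in the analogue of the one-sided infinity-norm neighborhood. For fixed algorithm parameters, and from any feasible point of this neighborhood, the method reduces the duality gap by a factor $\varepsilon$ in $\mathcal O(\nu\log\varepsilon^{-1})$ iterations. The bound becomes $\mathcal O(\sqrt\nu\log\varepsilon^{-1})$ if the neighborhood is enlarged by an arbitrarily small fixed margin. On a chordal pattern of order $n$ with cliques of size at most $\omega$, we have $\nu=n$. There the method can use the Nesterov–Todd scaling, which is applied in $\mathcal O(n\omega^2)$ arithmetic operations and $\mathcal O(n\omega)$ storage.

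**Keywords:** semidefinite programming, matrix completion, wide neighborhoods, nonsymmetric cones.

## 1 Introduction

Primal-dual path-following methods keep their iterates in a neighborhood of the central path. A narrow neighborhood bounds the Euclidean norm of the deviation from the path. The standard wide neighborhood for semidefinite programming (SDP) asks only that each eigenvalue of $XS$ be at least a fixed fraction of the average eigenvalue, and so it permits long steps. The classical methods in this neighborhood take $\mathcal O(n\log\varepsilon^{-1})$ iterations [14, 16]. Ai and Zhang [1] lowered the bound to $\mathcal O(\sqrt n\log\varepsilon^{-1})$ for linear complementarity problems by enlarging the neighborhood slightly, and Li and Terlaky [15] did the same for SDP. All of these analyses use the algebra of symmetric cones.

Exploiting sparsity leads outside the symmetric cones. The completion method of Fukuda et al. [10] and Nakata et al. [18] stores $X$ only on a chordal pattern and computes the HRVW/KSH/M (HKM) direction at the maximum-determinant completion. A potential-reduction version is polynomial, but the path-following case was left open for want of a suitable proximity measure. Burer [6] introduced a different direction, with a nonsymmetric Schur complement, and proved an $\mathcal O(n\log\varepsilon^{-1})$ bound in a narrow neighborhood. He asked whether a wider neighborhood could give a better bound, and whether better directions exist.

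Later work provides a fully sparse potential-reduction method [26] and sparse implementations of nonsymmetric interior-point methods [2, 3]. For general cones, $\mathcal O(\sqrt\nu\log\varepsilon^{-1})$ bounds are known through narrow neighborhoods or potential functions [4, 17, 22, 24, 27], and Chua [7] treats homogeneous cones. The long-step strategies of Nesterov [19] allow points far from the path. Their bound on the number of recentering steps, however, is proportional to a potential that can be of order $\nu$ in a wide neighborhood. One can also convert a sparse SDP into a problem over a product of small semidefinite cones [10, 28], which can raise the barrier parameter from $n$ to order $n\omega$. Wide neighborhoods for nonsymmetric cones are used in software [8]. As far as we know, no polynomial bound was available for path-following in such a neighborhood on a general cone, or on a general chordal pattern.

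Our starting point is that the completion should depend on the dual iterate. We write $X$ as a multiple of $S^{-1}$ plus an *excess*, and we complete only the excess. On a general cone, the first part is scaled by the Hessian of the barrier. The second part is scaled by an operator that need only satisfy one inequality, and every cone has such operators.

The paper has three parts.

- Section 2 identifies a proximity measure for partial matrices. It is computed clique by clique, and it equals the best safe radius, squared, that any primal-dual scaling can attain. We also prove that the unmodified completion method is polynomial with short steps and can stall with long ones.
- Sections 3 and 4 give the long-step algorithm for every proper cone with a barrier. The main result is Theorem 4.3.
- Section 5 implements the algorithm on partial matrices with the Nesterov–Todd (NT) scaling [21] and a symmetric positive definite Schur complement. It also bounds the step length from below in terms of a spectral norm.

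The order $\sqrt\nu$ is the same as for narrow neighborhoods. What is new is that this rate of progress is guaranteed from every point of a wide neighborhood. We do not improve the total running times known for special classes of SDPs [12, 25], and we report no experiments. All arithmetic is exact.

### 1.1 Notation and conventions

We write $\mathcal S^n$ for the symmetric matrices of order $n$, $A\bullet B=\operatorname{tr}(A^TB)$, and $\operatorname{sym}(A)=(A+A^T)/2$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A principal submatrix is written $A_{JJ}$, and $\mathbf e_i$ is a coordinate vector. A cone is *proper* if it is closed, convex and pointed and has nonempty interior.

## 2 Wide Neighborhoods for the Partial SDP Problem

### 2.1 Completions and search directions

Let $F$ be a chordal pattern that contains the diagonal, with perfect elimination ordering $(1,\dots,n)$. The sets $J_j=\{i\ge j:(i,j)\in F\}$ are cliques, and every clique lies in one of them. Put $\omega=\max_j|J_j|$.

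As in [6], $\mathcal S^F$ is the space of symmetric matrices supported on $F$, and $\pi^F$ is the orthogonal projection onto it. A *completion* of $X\in\mathcal S^F$ is a matrix $\hat X\in\mathcal S^n$ with $\pi^F(\hat X)=X$. The cones
$$\mathcal S^F_+=\mathcal S^F\cap\mathcal S^n_+,\qquad \mathcal S^{F?}_+=\pi^F(\mathcal S^n_+)$$
are proper and dual to each other. Their interiors are $\mathcal S^F_{++}$ and $\mathcal S^{F?}_{++}$. We use the following results of Grone et al. [11] and Dancis [9].

**Theorem 2.1** *A matrix $X\in\mathcal S^F$ lies in $\mathcal S^{F?}_+$ if and only if $X_{JJ}\succeq0$ for every clique $J$. In that case it has a positive semidefinite completion of rank at most $\omega$. Each $X\in\mathcal S^{F?}_{++}$ has a unique positive definite completion $\hat X(X)$ of maximum determinant, and this is the only positive definite completion whose inverse lies in $\mathcal S^F$.*

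Let $C\in\mathcal S^F$, let $A_1,\dots,A_m\in\mathcal S^F$ be linearly independent, and set $\mathcal A(X)=(A_k\bullet X)_k$. The problems of interest are
$$\min\{C\bullet X:\mathcal A(X)=b,\ X\in\mathcal S^{F?}_+\},\qquad \max\{b^Ty:\mathcal A^*(y)+S=C,\ S\in\mathcal S^F_+\}.$$
For an interior pair $(X,S)$ we put $\mu=X\bullet S/n$ and let $S=LL^T$ be the Cholesky factorization. A matrix $\hat X\succeq0$ determines two operators on $\mathcal S^F$:
$$T_{\rm HKM}U=\pi^F(\operatorname{sym}(\hat XUS^{-1})),\qquad T_{\rm NT}U=\pi^F(WUW),\quad W=L^{-T}(L^T\hat XL)^{1/2}L^{-1}.\tag{1}$$
If $\hat X$ is a positive definite completion of $X$, both operators are self-adjoint and positive definite, and both map $S$ to $X$. The projection of the corresponding dense search direction solves
$$\mathcal A(\Delta X)=0,\qquad \Delta S\in\operatorname{range}\mathcal A^*,\qquad \Delta X+T\Delta S=\sigma\mu\,\pi^F(S^{-1})-X.\tag{2}$$
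A step of length $\alpha$ changes $\mu$ to $\mu_\alpha=(1-\alpha+\alpha\sigma)\mu$. The completion method uses $T_{\rm HKM}$ with $\hat X=\hat X(X)$.

### 2.2 Measuring proximity

The next theorem shows that three natural ways of defining a wide neighborhood agree.

**Theorem 2.2** *Let $(X,S)\in\mathcal S^{F?}_{++}\times\mathcal S^F_{++}$ and $\lambda>0$. The following are equivalent.*

*(a) $X_{JJ}\succeq\lambda(S^{-1})_{JJ}$ for every clique $J$.*

*(b) Some completion of $X$ satisfies $\hat X\succeq\lambda S^{-1}$.*

*(c) There is a self-adjoint positive definite operator $T$ on $\mathcal S^F$, with $TS=X$, such that $U\bullet TU\le\lambda$ implies $S+U\in\mathcal S^F_+$ and $X+TU\in\mathcal S^{F?}_+$.*

*In (c) one may take $T_{\rm NT}$ at any completion satisfying (b).*

**Proof.** Theorem 2.1, applied to $X-\lambda\pi^F(S^{-1})$, shows that (a) and (b) are equivalent.

Assume (b) and take $T=T_{\rm NT}$. Since $L^TWL\succeq\sqrt\lambda I$, we have $U\bullet TU\ge\lambda\|L^{-1}UL^{-T}\|_F^2$. Thus $U\bullet TU\le\lambda$ gives $S+U\succeq0$, and then $X+TU=\pi^F(W(S+U)W)\in\mathcal S^{F?}_+$.

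Assume (c), and let $a\ne0$ be supported on a clique. Put $P=aa^T$, and choose $\tau>0$ with $\tau^2P\bullet TP=\lambda$. We apply (c) to $U=-\tau P$. From $S-\tau aa^T\succeq0$ we get $\tau a^TS^{-1}a\le1$. From $P\bullet(X-\tau TP)\ge0$ we get $a^TXa\ge\lambda/\tau$. Hence $a^TXa\ge\lambda a^TS^{-1}a$. ∎

Let $\lambda_{\rm clq}(X,S)$ be the largest $\lambda$ for which these conditions hold, and let $\lambda_{\det}(X,S)=\lambda_{\min}(\hat X(X)S)$. For $0<\gamma<1$ we define two sets of strictly feasible pairs:
$$\mathcal N_{\rm clq}(\gamma)=\{\lambda_{\rm clq}\ge\gamma\mu\},\qquad \mathcal N_{\det}(\gamma)=\{\lambda_{\det}\ge\gamma\mu\}.$$
By Theorem 2.2, the first is exactly the projection of the dense wide neighborhood. The narrow neighborhoods of [6] lie in $\mathcal N_{\det}(25/36)$.

Any rule that completes $X$ without looking at $S$ can lose a factor of order $n$.

**Proposition 2.3** *We always have $\lambda_{\rm clq}/n\le\lambda_{\det}\le\lambda_{\rm clq}$. If $F$ is a star on $n\ge2$ vertices and $X=I$, then for every completion $\hat X\succeq0$ there is $S\in\mathcal S^F_{++}$ with $\lambda_{\rm clq}(X,S)\ge\mu/6$ and $\lambda_{\min}(\hat XS)\le\mu/n$.*

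**Proof.** The upper bound follows from Theorem 2.2. For the lower bound, pair $X-\lambda_{\rm clq}\pi^F(S^{-1})\in\mathcal S^{F?}_+$ with $\hat X(X)^{-1}\in\mathcal S^F_+$. This gives $\lambda_{\rm clq}\operatorname{tr}((\hat X(X)S)^{-1})\le n$.

Let $n$ be the center of the star. By averaging over signs, some $v\in\{\pm1\}^{n-1}\times\{0\}$ has $v^T\hat Xv\le n-1$. Define
$$S=\mathbf e_n\mathbf e_n^T+\sum_{i<n}(\mathbf e_i-v_i\mathbf e_n)(\mathbf e_i-v_i\mathbf e_n)^T,\qquad\text{so that}\qquad S^{-1}=(v+\mathbf e_n)(v+\mathbf e_n)^T+\sum_{i<n}\mathbf e_i\mathbf e_i^T.$$
Then $1\le\mu<2$. Each maximal clique block of $S^{-1}$ has trace 3, so $\lambda_{\rm clq}\ge1/3$. Finally, $v^TS^{-1}v=n(n-1)$, so $\lambda_{\min}(\hat XS)\le1/n$. ∎

### 2.3 The unmodified completion method

Put $d(\hat X,S)=\|L^T\hat XL/\mu-I\|_F$. Near the central path this quantity is controlled by the determinant, and completion can only increase the determinant.

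**Proposition 2.4** *Let $(X,S)$ be strictly feasible with $d(\hat X(X),S)\le1/10$, and let $\sigma=1-1/(10\sqrt n)$. A full step of the completion method preserves both properties. Hence the gap is reduced by a factor $\varepsilon$ in $\mathcal O(\sqrt n\log\varepsilon^{-1})$ steps.*

**Proof.** Put $\tilde X=L^T\hat X(X)L/\mu$, $D=\tilde X-\sigma I$ and $U=L^{-1}\Delta SL^{-T}$. Since $\operatorname{tr}\tilde X=n$, we have $\|D\|_F^2\le0.02$. The equation $\Delta X\bullet\Delta S=0$ reads $\operatorname{tr}(\tilde XU^2)=-D\bullet U$. Hence $\|U\|_F\le\|D\|_F/0.9<0.158$.

The new primal point has a completion $\hat X^+$ with
$$L^T\hat X^+L/\mu=\sigma(I-U)-\operatorname{sym}(DU).$$
A congruence by $(I+U)^{1/2}$ gives
$$d(\hat X^+,S^+)\le\|U\|_F^2+\sigma^{-1}(1+\|U\|_F)\|D\|_F\|U\|_F<0.06.$$
In particular, the new pair is strictly feasible.

Let $\psi(t)=t-\log(1+t)$. For a positive definite completion $\hat X$, write the eigenvalues of $\hat XS^+/\mu^+$ as $1+t_i$. They sum to $n$, so $-\log\det(\hat XS^+/\mu^+)=\sum_i\psi(t_i)$. The function $\psi(t)/t^2=\int_0^1\tau(1+\tau t)^{-1}d\tau$ is decreasing. Therefore the sum is at least $\psi(d)$, and it is at most $\psi(-d)$ when $d<1$. Maximizing the determinant does not increase the sum, so
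$$\psi\big(d(\hat X(X^+),S^+)\big)\le\psi(-0.06)<\psi(0.1).$$
∎

The classical long-step rule follows the direction until it leaves the neighborhood. For the completion method, this rule can return a step of length zero.

**Theorem 2.5** *Fix $\gamma\in(0,1)$, and let $\mathcal N$ be either $\mathcal N_{\det}(\gamma)$ or $\mathcal N_{\rm clq}(\gamma)$. There are an SDP with $m=1$ and $\omega=2$, and a point of $\mathcal N$, with the following property. For every $\sigma\in[0,1]$, all sufficiently small positive steps of the completion method leave $\mathcal N$.*

**Proof.** Let $F$ consist of a path on three vertices and $2k$ isolated vertices. Put
$$S_0=\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},\qquad P=S_0^{-1}=\frac14\begin{pmatrix}3&2&1\\2&4&2\\1&2&3\end{pmatrix}.$$
Let $\lambda$ be $\lambda_{\det}(I_3,S_0)$ or $\lambda_{\rm clq}(I_3,S_0)$, according to the choice of $\mathcal N$. Set $\mu=\lambda/\gamma$ and $\xi=\mu+(\mu-\lambda)/2$. Define $\xi'$ by $6+k\xi+k\xi'=(3+2k)\mu$, so that $\xi'>\lambda$ for large $k$. Take
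$$X=I_3\oplus\xi I_k\oplus\xi'I_k,\qquad C=S=S_0\oplus I_{2k},\qquad A_1=I_3\oplus k^{-1/2}I_k\oplus0,\qquad b=A_1\bullet X.$$
Then $(X,S)\in\mathcal N$ and $\hat X(X)=X$. Solving (2) gives $\Delta S=-tA_1$, where
$$t=\frac{3-\sigma\mu\operatorname{tr}P+\sqrt k\,(\xi-\sigma\mu)}{\operatorname{tr}P+\xi}.$$
Thus $t\to\infty$ as $k\to\infty$, uniformly in $\sigma$. On the first block, $\Delta S=-tI$ and $\Delta X=t\,\pi^F(P)+\mathcal O(1)$. Here $\mathcal O(1)$ denotes terms bounded independently of $k$ and $\sigma$. From now on we work on this block.

For $\mathcal N_{\det}$, let $z=(1,\sqrt2,1)^T/2$, so that $S_0z=\lambda z$. Membership requires
$$\varphi(\alpha)=z^T\big(S_\alpha-\gamma\mu_\alpha\hat X(X_\alpha)^{-1}\big)z\ge0.$$
The map $X\mapsto\hat X(X)^{-1}$ is the inverse of $Z\mapsto\pi^F(Z^{-1})$, so its derivative at $I$ is minus the identity. Since $z^T\pi^F(P)z=1/\lambda-1/8$, we obtain $\varphi(0)=0$ and $\varphi'(0)=-\lambda t/8+\mathcal O(1)$.

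For $\mathcal N_{\rm clq}$, let $a$ be the positive unit leading eigenvector of the upper left $2\times2$ block of $P$, padded with a zero. Then $Pa=a/\lambda+c\,\mathbf e_3$ with $c>0$. Membership requires
$$\varphi(\alpha)=a^T(X_\alpha-\gamma\mu_\alpha S_\alpha^{-1})a\ge0.$$
Here $\varphi(0)=0$ and $\varphi'(0)=t(a^TPa-\lambda a^TP^2a)+\mathcal O(1)=-\lambda c^2t+\mathcal O(1)$.

In both cases $\varphi'(0)<0$ when $k$ is large. ∎

## 3 Technical Results

We now pass to a general cone. Partial matrices return in Section 5.

### 3.1 Barriers, neighborhoods and splittings

Let $\mathcal K$ be a proper cone in a Euclidean space $\mathbb E$. Let $f$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\mathcal K$, so that $\nu\ge1$. For $s\in\operatorname{int}\mathcal K$, put
$$g(s)=-\nabla f(s),\quad H(s)=\nabla^2f(s),\quad \|u\|_s=\langle u,H(s)u\rangle^{1/2},\quad \|v\|_s^*=\langle v,H(s)^{-1}v\rangle^{1/2}.$$
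We omit the argument $s$ when it is clear. The following facts are standard [20]:
$$g\in\operatorname{int}\mathcal K^*,\qquad Hs=g,\qquad \langle g,s\rangle=\nu,\qquad \|s\|_s=\|g\|^*_s=\sqrt\nu,\tag{3}$$
$$\|u\|_s\le1\ \Rightarrow\ s+u\in\mathcal K,\qquad\quad \|v\|_s^*\le1\ \Rightarrow\ g+v\in\mathcal K^*.\tag{4}$$
Moreover, if $t=\|u\|_s<1$, then $s+u\in\operatorname{int}\mathcal K$ and
$$\|v\|^*_{s+u}\le\frac{\|v\|_s^*}{1-t},\qquad \|g(s+u)-g+Hu\|^*_s\le\frac{t^2}{1-t}.\tag{5}$$
The first implication in (4) also gives
$$\|q\|^*_s\le\langle q,s\rangle\qquad\text{for all }q\in\mathcal K^*.\tag{6}$$

A primal-dual pair of conic programs has an affine feasible space
$$\mathcal F=\{(x,s):\mathcal Ax=b,\ s\in c+\operatorname{range}\mathcal A^*\}.$$
Let $\mathcal F^0$ be its intersection with $\operatorname{int}\mathcal K^*\times\operatorname{int}\mathcal K$, and put $\mu=\langle x,s\rangle/\nu$. The direction space $\mathcal Z$ of $\mathcal F$ has dimension $\dim\mathbb E$, and $\langle\Delta x,\Delta s\rangle=0$ on $\mathcal Z$. If $T$ is positive definite, the map $(\Delta x,\Delta s)\mapsto\Delta x+T\Delta s$ is therefore injective on $\mathcal Z$. Hence
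$$\Delta x+T\Delta s=h,\qquad(\Delta x,\Delta s)\in\mathcal Z\tag{7}$$
has a unique solution for every $h$.

The *wide neighborhood* is
$$\mathcal N(\gamma)=\{(x,s)\in\mathcal F^0:\ x-\gamma\mu\,g(s)\in\mathcal K^*\}.$$
For the orthant it requires $x_is_i\ge\gamma\mu$, and for $\mathcal S^n_+$ it requires $\lambda_{\min}(XS)\ge\gamma\mu$. For $\mathcal S^F_+$ with $f=-\log\det$, it is $\mathcal N_{\rm clq}(\gamma)$.

Fix $0\le\beta<1$. A *splitting of $(x,s)$ at level $\lambda>0$* is a decomposition
$$x=\lambda g(s)+r+e,\qquad r\in\mathcal K^*,\qquad\|e\|_s^*\le\beta\lambda.\tag{8}$$
We call $r$ the *excess*. By (4), a splitting implies $x-(1-\beta)\lambda g\in\mathcal K^*$, and so $x\in\operatorname{int}\mathcal K^*$. It also yields a splitting at each lower level $\theta\lambda$, where $0<\theta\le1$:
$$x=\theta\lambda g+\big[r+(1-\theta)(\lambda g+e)\big]+\theta e.\tag{9}$$
Let $\mathcal N(\gamma,\beta)$ be the set of pairs in $\mathcal F^0$ that have a splitting at level $\gamma\mu$. Then
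$$\mathcal N(\gamma)=\mathcal N(\gamma,0)\subseteq\mathcal N(\gamma,\beta)\subseteq\mathcal N((1-\beta)\gamma).\tag{10}$$
For the orthant, $\mathcal N(\gamma,\beta)$ is the neighborhood of Ai and Zhang [1].

### 3.2 Scalings of the excess

Let $r\in\mathcal K^*$ and $s\in\operatorname{int}\mathcal K$. A self-adjoint positive semidefinite operator $B$ is *admissible for $(r,s)$* if $Bs=r$ and, whenever $s\pm u\in\mathcal K$, there is $q\in\mathcal K^*$ with
$$r-Bu+q\in\mathcal K^*,\qquad\langle q,s\rangle\le\tfrac14\langle u,Bu\rangle.\tag{11}$$
Thus the excess can follow a change in $s$ and stay in its cone, up to a correction of second order. The barrier plays no part in this definition, and $r$ may lie on the boundary of $\mathcal K^*$.

**Lemma 3.1**

*(a) A self-adjoint positive semidefinite $B$ with $Bs=r$ and $B\mathcal K\subseteq\mathcal K^*$ is admissible, with $q=0$. In particular, $Bu=\langle r,u\rangle r/\langle r,s\rangle$ is admissible on every cone. (For $r=0$, take $B=0$.)*

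*(b) Let $\Lambda_j$ be finitely many linear maps that send $\mathcal K$ into proper cones $\mathcal K_j$ and send $s$ into their interiors. If $B_j$ is admissible for $(r_j,\Lambda_js)$, then $\sum_j\Lambda_j^*B_j\Lambda_j$ is admissible for $(\sum_j\Lambda_j^*r_j,\,s)$.*

*(c) Let $\mathcal K=\mathcal S^n_+$ and $R=\operatorname{Diag}(r_1,\dots,r_n)\succeq0$. Suppose $(BU)_{ij}=c_{ij}U_{ij}$, where $c_{ii}=r_i$ and $0\le c_{ij}=c_{ji}\le(r_i+r_j)/2$. Then $B$ is admissible for $(R,I)$.*

**Proof.** In (a), $r-Bu=B(s-u)\in\mathcal K^*$. In (b), let $q_j$ be the correction for $\Lambda_ju$, and take $q=\sum_j\Lambda_j^*q_j$.

For (c), define $G_{ij}=c_{ij}U_{ij}/(r_i+r_j)$, with $G_{ij}=0$ when the denominator vanishes. Then $BU=RG+GR$. Taking $q=GRG$, we have
$$R-BU+q=(I-G)R(I-G)\succeq0,$$
and
$$\operatorname{tr}q=\tfrac12\sum_{i,j}(r_i+r_j)G_{ij}^2\le\tfrac14\sum_{i,j}c_{ij}U_{ij}^2.$$
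∎

We will use the scaling $T=\lambda H+B$. When $e=0$, it satisfies the secant equation $Ts=x$ of Tunçel's framework [27]. The rank-one term in (a) resembles the objective term in Renegar's method of centers [23]. Applied separately to each coordinate of an orthant, it gives the usual scaling $\operatorname{Diag}(x_i/s_i)$.

Hyperbolic barriers offer a choice of full rank. Their Hessians map $\mathcal K$ into $\mathcal K^*$ [13]. If $r=g(w)$, then (a) applies to the integral scaling $B=\int_0^1H(s+\tau(w-s))\,d\tau$ of Myklebust and Tunçel [17].

The standard SDP scalings are also of this form.

**Corollary 3.2** *Let $\mathcal K=\mathcal S^F_+$, $f=-\log\det$ and $S\in\mathcal S^F_{++}$. Let $\hat X=\lambda S^{-1}+\hat R$ with $\lambda\ge0$ and $\hat R\succeq0$. If $T$ is either operator in (1), then $T-\lambda H(S)$ is admissible for $(\pi^F(\hat R),S)$.*

**Proof.** Choose an orthogonal $O$ with $O^TL^T\hat RLO=\operatorname{Diag}(r_i)$, and put $\Lambda U=O^TL^{-1}UL^{-T}O$. Then $\Lambda S=I$ and $H=\Lambda^*\Lambda$. Also $T=\Lambda^*T'\Lambda$, where $T'$ multiplies entry $(i,j)$ by a mean of $\lambda+r_i$ and $\lambda+r_j$. The mean is arithmetic for HKM and geometric for NT. In either case, the mean minus $\lambda$ lies in $[0,(r_i+r_j)/2]$ and equals $r_i$ when $i=j$. Now apply Lemma 3.1(c) and (b). ∎

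### 3.3 The effect of one step

The following lemma is the core of the analysis. It places no upper bound on the excess or on $B$.

**Lemma 3.3** *Let $(x,s)\in\mathcal F^0$ have the splitting (8). Let $B$ be admissible for $(r,s)$, and put $T=\lambda H+B$. Suppose that $\lambda'\ge\lambda$, $0\le\alpha\le1/2$, and*
$$\eta:=\beta+\sqrt\nu\,\frac{\lambda'-\lambda}{\lambda}+\alpha\sqrt{\frac{\langle r,s\rangle}{\lambda}}\le\frac18.$$
*Solve (7) with $h=-e+(\lambda'-\lambda)g-\alpha r$, and put $(x^+,s^+)=(x+\Delta x,s+\Delta s)$. Then $s^+\in\operatorname{int}\mathcal K$, and*
$$x^+=\lambda'g(s^+)+r^++e^+,\qquad r^+\in\mathcal K^*,\qquad\|e^+\|^*_{s^+}\le3\eta^2\lambda.\tag{12}$$
*The new gap measure satisfies*
$$\big|\mu^+-\mu-(\lambda'-\lambda)+\alpha(\mu-\lambda)\big|\le\frac{9\beta\lambda}{8\sqrt\nu}.\tag{13}$$

**Proof.** Put $u=\Delta s$, $t=\|u\|_s$ and $p=\langle u,Bu\rangle$. Since $r=Bs$, the Cauchy–Schwarz inequality gives $|\langle r,u\rangle|\le\sqrt{\langle r,s\rangle p}$. By the orthogonality of $\Delta x$ and $u$,
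$$\lambda t^2+p=\langle h,u\rangle\le\beta\lambda t+(\lambda'-\lambda)\sqrt\nu\,t+\alpha\sqrt{\langle r,s\rangle p}\le\eta\sqrt\lambda\,\sqrt{\lambda t^2+p}.$$
Hence
$$\lambda t^2+p\le\eta^2\lambda.\tag{14}$$
In particular $t\le\eta\le1/8$, so $s^+$ is interior.

The vector $u/(1-\alpha)$ has local norm at most $1/4$, so (11) applies to it. Multiplying by $1-\alpha$, we obtain $q\in\mathcal K^*$ with
$$r^+:=(1-\alpha)r-Bu+q\in\mathcal K^*,\qquad\langle q,s\rangle\le\frac{p}{4(1-\alpha)}\le\frac p2.$$
Equations (7) and (8) give $x^+=\lambda'g-\lambda Hu+(1-\alpha)r-Bu$. The decomposition in (12) therefore holds with
$$e^+=-\lambda'\big[g(s+u)-g+Hu\big]+(\lambda'-\lambda)Hu-q.$$
We have $\lambda'-\lambda\le\eta\lambda$. Using (5), (6) and (14), we find
$$\|e^+\|^*_s\le\tfrac97\lambda t^2+\eta\lambda t+\tfrac12p\le\tfrac{16}7\eta^2\lambda.$$
Passing to the norm at $s^+$ costs a factor of at most $8/7$, which proves (12).

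Finally, $Ts=x-e$, so $\nu\mu^+=\nu\mu+\langle h,s\rangle+\langle e,u\rangle$. Substituting $\langle r,s\rangle=\nu(\mu-\lambda)-\langle e,s\rangle$ gives
$$\mu^+=\mu+(\lambda'-\lambda)-\alpha(\mu-\lambda)+\nu^{-1}\langle e,\,u-(1-\alpha)s\rangle.$$
Since $\|u-(1-\alpha)s\|_s\le\tfrac98\sqrt\nu$, inequality (13) follows. ∎

## 4 The Long-Step Primal-Dual Algorithm

Fix parameters
$$0<\gamma\le\sigma\le\tfrac12,\qquad0\le\beta\le\tfrac1{32},\tag{15}$$
and define the guaranteed step length
$$\bar\alpha=\frac{\gamma\sigma}{4\nu}\quad\text{if }\beta=0,\qquad\qquad\bar\alpha=\frac{3\beta\gamma}{\sqrt\nu}\quad\text{if }\beta>0.$$
The centering parameter $\sigma$ is independent of $\nu$, so every iteration aims at a constant-factor reduction of the gap. Following an idea of Ai and Zhang [1], we correct the error $e$ with a full step and search only along the remaining direction.

**Algorithm LS:**

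Let $\varepsilon\in(0,1)$ and $(x,s)\in\mathcal N(\gamma,\beta)$ be given, together with a splitting at level $\gamma\mu$. Put $\mu^0=\mu$.

**Repeat until** $\mu\le\varepsilon\mu^0$:

1. Choose $B$ admissible for $(r,s)$, and put $T=\gamma\mu H+B$.
2. For $\alpha\in[0,1]$, let $(x_\alpha,s_\alpha)$ be $(x,s)$ plus the solution of (7) with $h=-e+\alpha(\sigma\mu g-Ts)$.
3. Choose $\alpha$ with $(x_\alpha,s_\alpha)\in\mathcal N(\gamma,\beta)$ and $\mu_\alpha\le\mu_{\bar\alpha}$.
4. Replace $(x,s)$ by $(x_\alpha,s_\alpha)$, and record a splitting at the new level $\gamma\mu$.

**End**

Step 2 solves one linear system with two right-hand sides. In Step 3, any trial point in $\mathcal N(\gamma)$ has the splitting with $e=0$, so a line search needs only cone membership tests. When $\beta=0$ and $\mathcal K$ is an orthant or $\mathcal S^n_+$, the usual scalings and the longest-step rule recover the classical long-step methods [14, 16].

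**Proposition 4.1** *The choice $\alpha=\bar\alpha$ is always valid in Step 3, and $\mu_{\bar\alpha}\le(1-\bar\alpha/8)\mu$. If $\beta=0$, the whole segment $0\le\alpha\le\bar\alpha$ lies in $\mathcal N(\gamma)$.*

**Proof.** The right-hand side in Step 2 is that of Lemma 3.3, with
$$\lambda=\gamma\mu,\qquad\lambda'=\lambda+\alpha(\sigma-\gamma)\mu.$$
We have $\langle r,s\rangle\le\nu(\mu-\lambda)+\beta\lambda\sqrt\nu\le\nu\mu$. Since $\sqrt\gamma-\gamma\le1/4$,
$$\eta\le\beta+\frac{\alpha\sqrt\nu}{\gamma}\,(\sigma-\gamma+\sqrt\gamma)\le\beta+\frac{3\alpha\sqrt\nu}{4\gamma}.$$

Suppose that $\beta=0$ and $\alpha\le\bar\alpha$. Then $\eta\le1/8$, and (13) gives $\mu_\alpha=(1-\alpha+\alpha\sigma)\mu\le(1-\alpha/2)\mu$. By (12),
$$\|e^+\|^*_{s_\alpha}\le\frac{2\alpha^2\nu\mu}{\gamma}\le\frac{\alpha\sigma\mu}2\le\alpha\sigma(1-\gamma)\mu=\lambda'-\gamma\mu_\alpha.$$
Hence $(\lambda'-\gamma\mu_\alpha)g(s_\alpha)+e^+\in\mathcal K^*$ by (4). Adding $r^+$ shows that $(x_\alpha,s_\alpha)\in\mathcal N(\gamma)$.

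Suppose that $\beta>0$ and $\alpha=\bar\alpha$. Then $\eta\le13\beta/4\le1/8$ and $3\eta^2\le32\beta^2\le\beta$. Thus (12) is a splitting at level $\lambda'$. By (13),
$$\mu_{\bar\alpha}\le\big(1-\bar\alpha(1-\sigma)+\tfrac38\bar\alpha\big)\mu\le(1-\bar\alpha/8)\mu.$$
Therefore $0<\gamma\mu_{\bar\alpha}\le\lambda'$, and (9) supplies the required splitting. ∎

Every strictly feasible pair lies in $\mathcal N(\gamma_0)$ for some $\gamma_0\in(0,1]$. Poor initial centrality has only a logarithmic cost.

**Proposition 4.2** *Assume (15) with $\beta>0$. From a point of $\mathcal N(\gamma_0)$, one reaches $\mathcal N(\gamma,\beta)$ by solving $\mathcal O(\beta^{-1}\sqrt\nu\log(3/\gamma_0))$ systems of the form (7). The gap grows by a factor of at most 6.*

**Proof.** Begin with $\lambda=\gamma_0\mu^0$ and $e=0$. While $\lambda<\gamma\mu$, apply Lemma 3.3 with $\alpha=0$ and $\lambda'=(1+2\beta/\sqrt\nu)\lambda$. Here $\eta=3\beta$, so (12) is again a splitting.

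By (13), each step raises $\mu$ by at most $\frac{25}{16}(\lambda'-\lambda)$. Hence $\mu\le\mu^0+\frac{25}{16}\lambda$ throughout. Once $\lambda\ge3\mu^0$ we have $\mu\le2\lambda$, so the loop has stopped by then. At termination $\lambda\le\frac{51}{16}\mu^0$, which gives $\mu\le6\mu^0$. Finish by applying (9). ∎

**Theorem 4.3** *Let $\mathcal K$ be any proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier, and assume (15). For every starting point in $\mathcal N(\gamma,\beta)$ and every choice of admissible scalings, Algorithm LS is well defined and stops within $\lceil8\bar\alpha^{-1}\log\varepsilon^{-1}\rceil$ iterations. For fixed $\gamma,\sigma,\beta$, this gives the following.*

*(a) If $\beta=0$, the iterates stay in $\mathcal N(\gamma)$, the longest-step rule is valid, and the number of iterations is $\mathcal O(\nu\log\varepsilon^{-1})$.*

*(b) If $\beta>0$, the iterates stay in $\mathcal N((1-\beta)\gamma)$, and the number of iterations is $\mathcal O(\sqrt\nu\log\varepsilon^{-1})$.*

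*(c) If $\beta>0$, an arbitrary strictly feasible starting pair in $\mathcal N(\gamma_0)$ requires $\mathcal O(\sqrt\nu\log(3/(\gamma_0\varepsilon)))$ iterations in total, including those of Proposition 4.2.*

**Proof.** By Proposition 4.1 and induction, the gap measure after $k$ iterations is at most $(1-\bar\alpha/8)^k\mu^0$. For (a), the longest step is at least $\bar\alpha$, and $\mu_\alpha$ decreases with $\alpha$. Part (b) follows from (10), and part (c) follows from Proposition 4.2. ∎

The proof uses nothing about the accepted point except its splitting and its gap. Step 3 may therefore accept any point of $\mathcal N(\gamma)$ with gap measure at most $\mu_{\bar\alpha}$, however that point was found. With the rank-one scaling, the algorithm never evaluates the conjugate barrier.

## 5 Computational Issues

### 5.1 The Nesterov–Todd scaling without dense matrices

Take $\mathcal K=\mathcal S^F_+$ and $f=-\log\det$, so that $\nu=n$. The Cholesky factor $L$ and the gradient term $g(S)=\pi^F(S^{-1})$ can be computed in $\mathcal O(n\omega^2)$ operations and $\mathcal O(n\omega)$ storage. Differentiating these computations evaluates $HU=\pi^F(S^{-1}US^{-1})$ within the same bounds [3, 26].

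Up to a constant, the conjugate barrier is
$$-\log\det\hat X(X)=-\sum_j\big(\log\det X_{J_jJ_j}-\log\det X_{J_j'J_j'}\big),\qquad J_j'=J_j\setminus\{j\}.\tag{16}$$
Its Hessian at $g(S)$ is $H^{-1}$, so $\|\cdot\|_S^*$ can be evaluated in $\mathcal O(n\omega^3)$ operations.

Below, $\operatorname{nnz}(\mathcal A)$ is the number of nonzeros in the constraint matrices. We count an eigendecomposition of order $\omega$ as $\mathcal O(\omega^3)$ operations.

**Theorem 5.1** *On a chordal pattern, Algorithm LS can be run with either $T_{\rm NT}$ or $T_{\rm HKM}$, with the bounds of Theorem 4.3 for $\nu=n$ and $\mathcal N(\gamma)=\mathcal N_{\rm clq}(\gamma)$. In each iteration:*

*(a) preparing $T$, testing a trial point for membership in $\mathcal N_{\rm clq}(\gamma)$, and computing the splitting at $\bar\alpha$ each take $\mathcal O(n\omega^3)$ operations;*

*(b) the Schur complement $\mathcal AT\mathcal A^*$ is symmetric positive definite, and multiplication by it takes $\mathcal O(n\omega^2+\operatorname{nnz}(\mathcal A))$ operations;*

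*(c) the storage is $\mathcal O(n\omega)$, apart from the data and the solver for the Schur complement equation.*

**Proof.** Let $R\in\mathcal S^{F?}_+$ be the excess. We construct $Y\in\mathbb R^{n\times\omega}$ with $\pi^F(YY^T)=R$, one row at a time for $j=n,\dots,1$. Row $j$ has a prescribed norm and prescribed inner products with at most $\omega-1$ rows already chosen. Such a row exists because $R_{J_jJ_j}\succeq0$, and it is found in $\mathcal O(\omega^3)$ operations.

We use the implicitly stored matrix
$$\hat X=\lambda S^{-1}+YY^T,\qquad\lambda=\gamma\mu.\tag{17}$$
By Corollary 3.2, both operators in (1) are allowed in Step 1.

Write $L^TYY^TL=QDQ^T$, where $Q$ has at most $\omega$ orthonormal columns and $D$ is positive diagonal. This costs $\mathcal O(n\omega^2)$ operations. The NT matrix is then
$$W=\sqrt\lambda\,S^{-1}+ZZ^T,\qquad Z=L^{-T}Q\big((\lambda I+D)^{1/2}-\sqrt\lambda\,I\big)^{1/2}.$$
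Consequently,
$$T_{\rm NT}U=\lambda HU+\pi^F\big(2\sqrt\lambda\operatorname{sym}(S^{-1}UZZ^T)+Z(Z^TUZ)Z^T\big),$$
$$T_{\rm HKM}U=\lambda HU+\pi^F\big(\operatorname{sym}(S^{-1}UYY^T)\big).$$
Apart from $HU$, these formulas need only $\mathcal O(\omega)$ sparse products and triangular solves, products of matrices with at most $\omega$ columns, and one inner product of length $\mathcal O(\omega)$ for each entry of $F$. The cost is $\mathcal O(n\omega^2)$. Since $T\succeq\lambda H\succ0$, this proves (b).

A trial point is tested on the $n$ cliques by Theorem 2.2(a). For the splitting at $\bar\alpha$, we need the correction from Lemma 3.1(c). It has the form
$$q=\pi^F\big(L^{-T}(GQ)D(GQ)^TL^{-1}\big).$$
The coefficients that define $G$ depend only on the eigenvalues of $QDQ^T$, and all eigenvalues outside the range of $Q$ are zero. Thus $GQ$ is obtained by rescaling the entries of $Q^T\tilde UQ$ and the columns of $(I-QQ^T)\tilde UQ$, where $\tilde U=L^{-1}UL^{-T}$. This takes $\mathcal O(n\omega^2)$ operations and proves (a). Every array used has $\mathcal O(n\omega)$ entries, which proves (c). ∎

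The representation (17) is related to that of Bellavia et al. [5], who add a low-rank matrix to a multiple of the identity within a relaxed interior-point method. Here the representation is exact on $F$ and preserves feasibility.

### 5.2 Step lengths

The guaranteed length $\bar\alpha$ comes from a Frobenius norm estimate. For the NT scaling, the spectral norm of the dual direction alone gives a lower bound on the available step.

**Proposition 5.2** *Assume (15), and let $(X,S)\in\mathcal N_{\rm clq}(\gamma)$. Solve (2) with $T_{\rm NT}$ at any completion $\hat X\succeq\gamma\mu S^{-1}$, and put $\theta=\max\{1,\|L^{-1}\Delta SL^{-T}\|\}$. Then $(X_\alpha,S_\alpha)\in\mathcal N_{\rm clq}(\gamma)$ whenever*
$$0\le\alpha\le\min\Big\{\frac1{4\theta},\ \frac{\sigma}{9\gamma\theta^2}\Big\}.$$

**Proof.** Put $\lambda=\gamma\mu$, $U=\alpha L^{-1}\Delta SL^{-T}$ and $P=(1-\alpha)I-U\succeq I/2$. Write $L^TWL=\sqrt\lambda(I+N)$ with $N\succeq0$. By (2), $X_\alpha$ has a completion $\hat X_\alpha$ with
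$$L^T\hat X_\alpha L=\alpha\sigma\mu I+\lambda(I+N)P(I+N).$$
Expanding the product and completing the square, we get
$$(I+N)P(I+N)\succeq P-(NU+UN)+\tfrac12N^2\succeq P-2U^2.$$
Also $(I+U)^{-1}\preceq I-U+\frac43U^2$, since $\|U\|\le\alpha\theta\le1/4$. With $\gamma\mu_\alpha=(1-\alpha+\alpha\sigma)\lambda$, it follows that
$$L^T(\hat X_\alpha-\gamma\mu_\alpha S_\alpha^{-1})L\succeq\alpha\sigma(\mu-\lambda)I-\alpha(1-\sigma)\lambda U-\tfrac{10}3\lambda U^2\succeq\alpha\mu\Big(\frac\sigma2-\frac{13}3\gamma\alpha\theta^2\Big)I\succeq0.$$
Theorem 2.2 completes the proof. ∎

Thus any iteration with $e=0$ and bounded $\theta$ can reduce the gap by a constant factor, whatever the values of $n$ and $\omega$.

### 5.3 The neighborhood of the maximum-determinant completion

The smaller neighborhood $\mathcal N_{\det}$ can also be followed, once the HKM direction is replaced.

**Corollary 5.3** *The bounds of Theorem 4.3 hold with $\nu=n$ and $\mathcal N(\gamma)=\mathcal N_{\det}(\gamma)$, for a scaling operator that couples only entries lying in a common clique.*

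**Proof.** Exchange the roles of $X$ and $S$. Take $\mathcal K=\mathcal S^{F?}_+$ with the barrier (16), for which $g(X)=\hat X(X)^{-1}$. The condition $S-\gamma\mu g(X)\succeq0$ is then equivalent to $\lambda_{\det}\ge\gamma\mu$.

The excess lies in $\mathcal S^F_+$. By the dual form of Theorem 2.1, it is a sum of positive semidefinite matrices $R_j$ supported on the cliques $J_j$. Define
$$BU=\sum_j\operatorname{sym}\big(R_j\,U_{J_jJ_j}(X_{J_jJ_j})^{-1}\big),$$
with each term placed in its own block. Each term is admissible on its block by Corollary 3.2 with $\lambda=0$. The sum is admissible by Lemma 3.1(b). Finally, the Hessian of (16) is also a sum of clique terms. ∎

## 6 Concluding Remarks

For partial matrices, the questions of Fukuda et al. and Burer about neighborhoods and directions now have the following answers. The completion method is polynomial with short steps, but its direction cannot in general follow either of the two wide neighborhoods considered here. Completing the excess restores long steps, makes the NT scaling available in sparse arithmetic, and gives an $\mathcal O(\sqrt n\log\varepsilon^{-1})$ bound after an arbitrarily small fixed enlargement of the neighborhood. The same analysis applies to every proper cone with a barrier.

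Several questions remain. Theorem 4.3 treats all admissible scalings alike, although their practical behavior should differ, and this needs computational study. We have not addressed superlinear convergence, or the preconditioning of the Schur complement equation raised in [6]. It would also be useful to know for which cones and barriers the converse in Theorem 2.2 holds, so that the wide neighborhood is exactly the region where a good primal-dual scaling exists.
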